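# Risk-Averse Best Arm Set Identification When Arms Can Smooth Their Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An option that moves reward from good rounds to bad ones keeps its average and looks less risky. We ask whether the mean-variance Pareto set of Nonaga et al. (2025) can still be identified when each arm may re-time its rewards, provided that its reported running total stays within $B$ of the true one. With $K$ arms, allowance $\epsilon$, error probability $\delta$ and risk scale $\alpha$, we show that the minimax sample complexity is of order $K(\epsilon^{-2}+\alpha^4B^2\epsilon^{-4})\log(K/\delta)$, under both fixed budget and fixed confidence. We also determine the instance-dependent complexity up to a logarithmic factor. The fourth power must be paid even when every arm happens to be honest. Finally, we prove that every continuous risk measure that is not a function of the mean and the variance, including CVaR and EVaR, requires $\exp(\Omega(B\epsilon^{-1/3}))$ samples.

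**Keywords:** Stochastic multi-armed bandits; Pareto set identification; Mean-variance criterion; Reward smoothing

## 1 Introduction

In best arm identification, a forecaster samples unknown distributions in order to name a good one. It either minimizes the number of samples at a fixed confidence (Even-Dar et al., 2002) or minimizes the error within a fixed budget, and one sampling rule can serve both purposes (Gabillon et al., 2012). With several objectives, the target becomes the Pareto set, for which gap-dependent guarantees are known in both settings (Auer et al., 2016; Kone et al., 2023, 2024). Risk has entered the problem through variance constraints (Hou et al., 2023), conditional value-at-risk (CVaR; Agrawal et al., 2021) and entropic value-at-risk (EVaR; Ahmadipour and Garivier, 2025).

Nonaga et al. (2025) combined these directions. Their algorithm RAMGapE identifies the Pareto set for the mean and the mean-variance (MV) criterion of Sani et al. (2012). They rescale MV so that both objectives have the same confidence width, and they propose CVaR and EVaR as the next cases to treat.

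In their problem both objectives are read from one stream of numbers, but only the risk is sensitive to *when* a reward is recorded. Let arm 1 have mean $0.6$ and variance $0.08$, and let arm 2 have mean $0.5$ and variance $0.12$. Arm 2 is dominated. If it reports the average of its last two rewards, its running total is never wrong by more than $1/4$, yet its apparent variance is $0.06$. With the risk weight $\rho=0.01$ used by Nonaga et al., the empirical Pareto set then contains arm 2 in the limit. Such smoothing is well documented in fund returns (Getmansky et al., 2004), and an instrument with carry-over between measurements has the same effect.

Existing robust methods do not cover this situation. Corruption models bound the sum of the absolute distortions (Lykouris et al., 2018), which here grows linearly. Work on delayed anonymous feedback (Pike-Burke et al., 2018; Cesa-Bianchi et al., 2018) allows re-timing, but concerns the mean. Volatility estimation under microstructure noise (Zhang et al., 2005; Munk and Schmidt-Hieber, 2010) assumes a stochastic model for the error.

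The closest precedent is Rényi's *stochastic geyser problem*, which asks whether partial sums observed with arbitrary errors determine the law of the summands. Bártfai (1966) proved that they do if the error at time $n$ is $o(\log n)$. Komlós, Major and Tusnády (1976) showed that errors of order $\log n$ can hide everything except the mean and the variance. These results settle identifiability from an infinite record. They leave open the number of samples needed for a given accuracy.

We study that number for Pareto set identification, and our results have three parts.

1. **The exact order of the cost.** Smoothing adds only $O(B/\epsilon)$ pulls to the estimation of a mean, but it changes the exponent for MV from two to four. Our minimax bounds match in $K,\epsilon,\delta,B$ and $\rho$.
2. **A gap that treats the objectives differently.** A modified gap gives the complexity of each instance up to a logarithmic factor. The lower bound holds on honest instances, because the forecaster has to rule out smoothing.
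3. **A characterization of mean-variance.** Among continuous risk measures, only functions of the mean and the variance can have polynomial sample complexity under arbitrary smoothing.

We know of no earlier bounds for risk-aware identification in this model. The results are theoretical, and we have not optimized the constants.

## 2 Problem Setting

Arm $i\in[K]$, $K\ge2$, has independent rewards $X_i(1),X_i(2),\dots$ drawn from a law $\nu_i$ on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. Following Nonaga et al. (2025), its risk is
$$\xi_i=\alpha(\sigma_i^2-\rho\mu_i),\qquad \rho\ge0,\quad \alpha=\frac1{3+\rho}.$$
We write $j\succ i$ if $\mu_j>\mu_i$ and $\xi_j<\xi_i$. The Pareto set $D^+$ consists of the undominated arms. A dominated arm has gap $\Delta_i=\max_{j\succ i}\min(\mu_j-\mu_i,\xi_i-\xi_j)$.

A set $S$ is *$\epsilon$-accurate* if it contains $D^+$ and every $i\in S\setminus D^+$ has $\Delta_i<\epsilon$. For $\epsilon=0$ this means $S=D^+$. For $\epsilon>0$ it implies $r_S<\epsilon$, where $r_S$ is the simple regret of Nonaga et al., the largest gap of a misclassified arm.

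**Definition (Smoothing).** At the $s$-th pull of arm $i$, the forecaster sees only a report $Y_i(s)\in[0,1]$. For a known $B\ge0$, the *reserve* of each arm satisfies
$$\Big|\sum_{s\le t}\big(X_i(s)-Y_i(s)\big)\Big|\le B\quad\text{for all }t.\tag{1}$$
The reports may otherwise depend on anything, including future rewards. An arm is *honest* if $Y_i=X_i$. It is *causal* if $Y_i(s)$ depends only on $X_i(1),\dots,X_i(s)$ and private randomness.

An instance consists of the laws $\nu_i$ and the reporting rules. A forecaster is *$(\epsilon,\delta)$-correct* if, on every instance, it returns a set that is not $\epsilon$-accurate with probability at most $\delta$. We denote its stopping round by $\widetilde n$ and its total number of pulls of arm $i$ by $T_i$.

**Fixed budget.** Let $n_b^*$ be the least $n$ for which some $(\epsilon,\delta)$-correct forecaster always has $\widetilde n\le n$.

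**Fixed confidence.** Let $n_c^*$ be the least $n$ for which some $(\epsilon,\delta)$-correct forecaster has $\mathbb P[\widetilde n\le n]\ge1/2$ on every instance. Then $n_c^*\le n_b^*$, and the worst-case expected stopping round is at least of order $n_c^*$.

We use a pair of mutually inverse increasing functions,
$$\psi(r)=\max\{r,\alpha\sqrt{Br}\},\qquad \phi(x)=\min\{x,x^2/(\alpha^2B)\},$$
with $\phi(x)=x$ if $B=0$. They satisfy $\phi(ax)\le a^2\phi(x)$ for $a\ge1$. The *smoothing gap* of arm $i$ is
$$\Gamma_i=\begin{cases}\max\limits_{j\succ i}\ \min\{\mu_j-\mu_i,\ \phi(\xi_i-\xi_j)\}&\text{if }i\notin D^+,\\[2mm] \min\limits_{j\in D^+\setminus\{i\}}\min\{|\mu_i-\mu_j|,\ \phi(|\xi_i-\xi_j|)\}&\text{if }i\in D^+,\end{cases}$$
where $\min\emptyset=\infty$. By transitivity, the maxima defining $\Delta_i$ and $\Gamma_i$ are attained in $D^+$. Appendix A interprets these quantities. The letters $c,C$ denote positive constants, which may change from line to line and are absolute unless stated otherwise.

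## 3 Block-Sum Pareto Elimination Algorithm

Our algorithm, BPE, combines batch means with the accept-reject scheme of Auer et al. (2016). The blocks are long enough for their natural fluctuations to exceed the reserve.

**Algorithm 1: Estimate$(i,r,L)$**

1. Set $u=\max\{r,\sqrt{Br}\}$, $\ell=\max\{1,\lceil128B^2/u^2\rceil\}$ and $m=\lceil64L/u^2\rceil$.
2. Pull arm $i$ for $2m$ consecutive blocks of length $\ell$. Let $\widehat S_1,\dots,\widehat S_{2m}$ be the block sums of the reports.
3. Return the average report $\hat\mu_i$ and $\hat\xi_i=\alpha(\hat\sigma_i^2-\rho\hat\mu_i)$, where
$$\hat\sigma_i^2=\min\Big\{\frac14,\ \frac1m\sum_{j=1}^m\frac{(\widehat S_{2j-1}-\widehat S_{2j})^2}{2\ell}\Big\}.$$

Put $r_k=2^{1-k}/(1+B)$. Let $k_*$ be the first $k\ge1$ with $4\psi(r_k)<\epsilon$, or $\infty$ if $\epsilon=0$. Put $L_k=\log\big(16K\min\{k,k_*-k+1\}^2/\delta\big)$.

**Algorithm 2: BPE$(\epsilon,\delta)$**

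Start with $A=[K]$ and $S=\emptyset$. For $k=1,2,\dots$:

1. Run Estimate$(i,r_k,L_k)$ for every $i\in A$.
2. Simultaneously discard every $i\in A$ for which some $j\in A$ has $\hat\mu_j-\hat\mu_i>2r_k$ and $\hat\xi_i-\hat\xi_j>2\psi(r_k)$.
3. Call two distinct survivors *close* if $|\hat\mu_i-\hat\mu_j|\le2r_k$ or $|\hat\xi_i-\hat\xi_j|\le2\psi(r_k)$. Move from $A$ to $S$ every survivor that is close to no other.
4. If $A=\emptyset$ or $k=k_*$, return $S\cup A$.

### Theoretical Guarantees

All proofs are in Appendix B.

**Theorem 1 (Upper Bound).** *Let $\delta\in(0,1)$ and $\gamma_i=\min\{\max\{\Gamma_i,\phi(\epsilon)\},1/(1+B)\}$. BPE is $(\epsilon,\delta)$-correct, and with probability at least $1-\delta$,*
$$\widetilde n\le C\sum_{i=1}^K\frac1{\gamma_i^2}\log\frac{K\log(e/\gamma_i)}\delta .$$
*If $0<\epsilon\le\alpha$, then surely $\widetilde n\le CK\phi(\epsilon)^{-2}\log(K/\delta)$.*

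The last bound gives a fixed-budget algorithm. Choosing $\delta$ to fit a budget $n$ yields error probability at most $K\exp(-n\phi(\epsilon)^2/(CK))$.

Call a law *$\kappa$-regular* if it dominates $\kappa$ times Lebesgue measure on some interval of length $\kappa$. Every Beta law is $\kappa$-regular for some $\kappa>0$.

**Theorem 2 (Instance-Dependent Lower Bound).** *Let $\delta\le10^{-4}$, and let a forecaster be $(0,\delta)$-correct on all instances with causal arms. On every instance whose arms are honest and $\kappa$-regular, with probability at least $1/2$,*
$$\widetilde n\ge c_\kappa\log\frac1\delta\sum_{i:\ 0<\Gamma_i\le c_\kappa/(1+B)}\frac1{\Gamma_i^2},$$
*where $c_\kappa>0$ depends only on $\kappa$.*

An arm with $\Gamma_i>c_\kappa/(1+B)$ has $\gamma_i^{-2}=O_\kappa((1+B)^2)$. Up to such terms and the logarithmic factor, Theorems 1 and 2 therefore match.

**Theorem 3 (Minimax Complexity).** *For all $K\ge2$, $B\ge0$, $\rho\ge0$, $0<\epsilon\le c\alpha$ and $\delta\le10^{-4}$,*
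$$n_c^*\asymp n_b^*\asymp K\Big(\frac1{\epsilon^2}+\frac{\alpha^4B^2}{\epsilon^4}\Big)\log\frac K\delta,$$
*with absolute constants. The lower bound uses only causal arms. If the forecaster must merely achieve $r_S<\epsilon$, the lower bound holds with $\log(1/\delta)$ in place of $\log(K/\delta)$.*

Thus smoothing changes the order of the cost exactly when $B\gg\epsilon/\alpha^2$. For fixed $\rho$, a reserve much smaller than a single reward can already do so.

## 4 Other Risk Measures

Now replace $\xi_i$ by $R(\nu_i)$, where $R$ is a real function on the laws on $[0,1]$ that is continuous under weak convergence. If $R$ is a Hölder function of the mean and the variance, the estimates of Algorithm 1 give a sample complexity polynomial in $B$ and $1/\epsilon$. Dependence on anything else rules this out.

**Theorem 4 (Only Mean and Variance Are Affordable).** *Suppose that $R$ is not a function of the mean and the variance. There are $c_R,\epsilon_R>0$, depending only on $R$, with the following property. For $K=2$, $B>0$ and $0<\epsilon\le\epsilon_R\min\{1,B^3\}$, every $(\epsilon,1/10)$-correct forecaster has, on some honest instance,*
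$$\mathbb P\big[\widetilde n>\exp(c_RB\epsilon^{-1/3})\big]\ge1/2 .$$

The theorem applies to CVaR and EVaR of the loss at any tail level in $(0,1)$. Both are weakly continuous, being suprema of expectations over uniformly integrable families of densities. For a two-point law whose lower atom has mass at least the tail level, both equal minus that atom, which the mean and variance do not determine.

The proof of Theorem 4 uses an arm that looks ahead. For CVaR at level $1/2$, an arm that carries reward over for a single pull is enough.

**Theorem 5 (CVaR with Causal Arms).** *Let $R(\nu)=-2\int_0^{1/2}F_\nu^{-1}(v)\,dv$, $K=2$, $B\ge1/4$ and $0<\epsilon\le c$. Every forecaster that is $(\epsilon,1/10)$-correct on instances with causal arms has $\mathbb P[\widetilde n>\exp(c\epsilon^{-2/3})]\ge1/2$ on one of them.*

## 5 Conclusion

When rewards can be re-timed, the mean and the MV risk no longer admit confidence intervals of a common order, whatever the scale $\alpha$. The Pareto set can still be identified, and one algorithm attains the minimax cost under fixed budget and fixed confidence. Among continuous risk measures, this polynomial cost is special to functions of the mean and the variance.

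Two questions remain open. We do not claim that the exponents $1/3$ and $2/3$ in Section 4 are optimal. We also have not classified the risk measures that have polynomial cost when all arms are causal.

## Appendix A. Interpretation of the Gap Quantities

This appendix gives intuition and is not used in the proofs. To disguise a change of order $\eta$ in its variance, an arm alters each reward by about $\eta$. Its reserve then performs a random walk with steps of that size. Keeping the walk in $[-B,B]$ takes a restoring drift of order $\eta^2/B$. Only this drift is visible to the forecaster, and it supplies information of order $\eta^4/B^2$ per pull.

Consequently, about $r^{-2}$ pulls locate an arm in a rectangle of width $r$ in mean and $\psi(r)$ in risk. The gap $\Gamma_i$ is the value of $r$ at which such rectangles resolve the relevant comparison. For $B=0$ it equals $\Delta_i$ on dominated arms. On Pareto arms it equals the first of the two terms in the gap of Nonaga et al. (2025, Eq. 1).

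## Appendix B. Theoretical Analysis

### B.1 Analysis of the Estimator

**Lemma 6.** *Let $0<r\le1/(1+B)$ and $L\ge1$. Estimate$(i,r,L)$ makes at most $17000L/r^2$ pulls. There is an event of probability at least $1-4e^{-L}$, determined by the true rewards at these pulls, on which, for all reports satisfying (1),*
$$|\hat\mu_i-\mu_i|\le r/2,\qquad|\hat\sigma_i^2-\sigma_i^2|\le u/2,\qquad|\hat\xi_i-\xi_i|\le\psi(r).$$

*Proof.* We have $u\le1$ and $\max\{u^{-2},B^2u^{-4}\}=r^{-2}$. Hence the number of pulls $T=2m\ell$ satisfies
$$128L/r^2\le T\le130L\,(u^{-2}+128B^2u^{-4})\le17000L/r^2 .$$
By Hoeffding's inequality and (1), with probability at least $1-2e^{-L}$,
$$|\hat\mu_i-\mu_i|\le\sqrt{L/(2T)}+2B/T\le r/16+r/64 .$$

Let $S_j$ be the true block sums and $W_j=(S_{2j-1}-S_{2j})/\sqrt{2\ell}$. The $W_j$ are independent and $\mathbb EW_j^2=\sigma_i^2$. Hoeffding's inequality gives $\mathbb P[|W_j|>x]\le2e^{-2x^2}$, so $\mathbb EW_j^{2k}\le\frac{k!}2(\frac12)^{k-2}$ for $k\ge2$. Under this moment condition, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that, with probability at least $1-2e^{-L}$,
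$$\Big|\frac1m\sum_jW_j^2-\sigma_i^2\Big|\le\sqrt{\frac{2L}m}+\frac L{2m}\le\frac u4 .$$
Since $\sigma_i^2\le1/4$, the same bound holds for $\bar\sigma^2=\min\{1/4,\frac1m\sum_jW_j^2\}$.

By (1), replacing rewards by reports changes each $W_j$ by at most $4B/\sqrt{2\ell}\le u/4$. The triangle inequality for the Euclidean norm gives $|\hat\sigma_i-\bar\sigma|\le u/4$. As $\hat\sigma_i+\bar\sigma\le1$, we obtain $|\hat\sigma_i^2-\bar\sigma^2|\le u/4$. Finally, $\alpha u/2+\alpha\rho r/2\le\psi(r)$. ∎

### B.2 Proof of Theorem 1

An arm that is active in phase $k$ has been active in all earlier phases. Its pulls in that phase therefore occupy a deterministic range of indices. Let $\mathcal E$ be the intersection of the events of Lemma 6 over all arms and all $k\le k_*$. Then
$$\mathbb P[\mathcal E^{\mathrm c}]\le4K\sum_{k\le k_*}e^{-L_k}\le\frac\delta2\sum_{k\ge1}k^{-2}<\delta .$$
Work on $\mathcal E$, and write $r=r_k$ and $\psi=\psi(r_k)$ within phase $k$.

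**Step 1: Correctness.** We show by induction that $S\subseteq D^+\subseteq S\cup A$, and that $A$ contains every Pareto dominator of each of its members.

Line 2 discards only dominated arms. Suppose that a dominated arm $i$ survives line 2, and let $j\in D^+$ dominate it. Then $j$ is active and survives too. We have $\hat\mu_j-\hat\mu_i>-2r$ and $\hat\xi_i-\hat\xi_j>-2\psi$. Since $i$ survived, at least one of these differences is at most $2r$ or $2\psi$, respectively. Hence $i$ and $j$ are close, and both stay in $A$. This completes the induction.

It also shows that $\mu_j-\mu_i\le4r$ or $\xi_i-\xi_j\le4\psi$ for every such $j$. Thus every dominated survivor satisfies
$$\Delta_i\le4\psi,\qquad\Gamma_i\le16r.\tag{2}$$
As $4\psi(r_{k_*})<\epsilon$, the output is $\epsilon$-accurate.

**Step 2: The number of active arms.** Let $G_k=\{i:\Gamma_i\le64r_k\}$. Consider an arm $j\notin G_k$ that remains active after phase $k$. By (2), it is Pareto optimal. Since $\phi(8\psi)\le64r$, every other Pareto arm differs from it by more than $8r$ in mean and by more than $8\psi$ in risk.

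Arm $j$ is close to some survivor $i$, which is within $4r$ of it in mean or within $4\psi$ in risk. So $i$ is dominated, and $i\in G_k$ by (2). By the separation just noted, each $i$ serves at most one such $j$ per coordinate. Hence at most $3|G_k|$ arms remain active.

**Step 3: Summation.** Let $t_k\le CL_k/r_k^2$ be the number of pulls per active arm in phase $k$. Step 2 gives
$$\widetilde n\le Kt_1+3\sum_i\ \sum_{k<k_*:\ i\in G_k}t_{k+1}.$$
If $k<k_*$, then $r_k\ge\phi(\epsilon/4)\ge\phi(\epsilon)/16$. Every term of the inner sum therefore has $r_{k+1}\ge\gamma_i/128$, and so $k\le C\log(e/\gamma_i)$. Also $r_1\ge\gamma_i$. Summing the geometric series proves the first bound.

If $0<\epsilon\le\alpha$, then $\phi(\epsilon)\le2r_1$, so $r_{k_*}\ge\phi(\epsilon)/32$ even when $k_*=1$. Regardless of $\mathcal E$,
$$\widetilde n\le K\sum_{k\le k_*}t_k\le\frac{CK}{r_{k_*}^2}\sum_{j\ge0}4^{-j}\log\frac{16K(j+1)^2}\delta\le\frac{CK}{\phi(\epsilon)^2}\log\frac K\delta.\qquad∎$$

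### B.3 Hiding a Change of Risk

The following construction drives Theorems 2 and 3. Its barrier imitates a random walk conditioned to stay in an interval.

**Lemma 7.** *Let $\nu$ be $\kappa$-regular, with mean $\mu$ and risk $\xi$. Let $\zeta\in\{-1,+1\}$ and $0<r\le c_\kappa/(1+B)$. There is a law $\nu'$ on $[0,1]$ with*
$$\mu'=\mu+4\zeta r,\qquad\zeta(\xi-\xi')>\psi(r),$$
*and a causal reporting rule for it that satisfies (1). For every $t$, the law $Q_t$ of its first $t$ reports obeys*
$$\max\{\mathrm{KL}(\nu^{\otimes t}\|Q_t),\ \mathrm{KL}(Q_t\|\nu^{\otimes t})\}\le C_\kappa r^2t .$$

*Proof.* **Step 1: The new law.** Let $J$ be the interval from the definition of regularity, with midpoint $z$. Let $g_\pm$ be the triangular probability densities with half-width $\kappa/8$ and centres $z\pm\kappa/4$. They have height $8/\kappa$ and Lipschitz constant $64/\kappa^2$. Put
$$u=\max\{r,\sqrt{Br}\},\qquad p=\frac{\kappa^2}{16},\qquad\eta=-\frac{40\zeta u}{p\kappa},\qquad\tilde g_\pm(x)=g_\pm(x\mp\eta).$$
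Identifying densities with measures, define
$$\lambda_0=\nu-pg_+-pg_-,\qquad\lambda=\lambda_0+\frac{8\zeta r}\kappa(g_+-g_-),\qquad\nu'=\lambda+p\tilde g_++p\tilde g_-.$$
For small $c_\kappa$ we have $|\eta|\le\kappa/8$, so $\tilde g_\pm$ are supported in $J$. Moreover, $\lambda_0$ and $\lambda$ both dominate $\kappa/4$ times Lebesgue measure on $J$. Thus $\nu'$ is a law on $[0,1]$.

Its mean is $\mu+4\zeta r$. Its second moment exceeds that of $\nu$ by $p\eta(\kappa+2\eta)+8\zeta rz$, and $|\mu'^2-\mu^2|\le8r$. Hence
$$\zeta(\sigma^2-\sigma'^2)\ge\tfrac34p\kappa|\eta|-16r\ge4u .$$
It follows that $\zeta(\xi-\xi')\ge4\alpha(u+\rho r)>\psi(r)$, because $4\alpha(1+\rho)\ge4/3$.

**Step 2: The reporting rule.** Let $N=\lfloor B/|\eta|\rfloor$. The arm keeps an integer state $q\in[-N,N]$, initially $0$, and its reserve is $\eta q$. On receiving $X\sim\nu'$, it draws from the conditional law given $X$ a label $e\in\{0,+1,-1\}$. The label indicates which of the components $\lambda,\ p\tilde g_+,\ p\tilde g_-$ produced $X$.

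The arm proposes to report $X-e\eta$ and move to state $q+e$. If this would increase $|q|$, it cancels the proposal with probability
$$a(q)=\frac2{N-|q|+2},$$
in which case it reports $X$ and stays at $q$. Since $a(\pm N)=1$, condition (1) holds surely. The rule is causal, and its reports lie in $[0,1]$.

**Step 3: Cancellations are rare.** Put $w_d=\frac1{d+1}-\frac1{N+1}$ and $\Psi(q)=\sum_{d=N-|q|+1}^Nw_d$. Then $\Psi\ge0$ and $\Psi(0)=0$. At a state $q\ne0$, write $d=N-|q|$ and $a=a(q)$. The expected increment of $\Psi$, divided by $p$, is
$$(1-a)w_d-w_{d+1}=-\frac1{(d+1)(d+2)}+\frac a{N+1}\le-\frac{a^2}4+\frac a{N+1}\le-\frac{a^2}8+\frac2{(N+1)^2}.$$
At $q=0$ the increment is zero and the last expression is positive, so the bound holds there too. Summing over time gives
$$\mathbb E\sum_{s<t}a(q_s)^2\le\frac{16t}{(N+1)^2}.\tag{3}$$

**Step 4: The divergence.** For $e=\pm1$, let $a_e=a(q)$ if $|q+e|>|q|$, and $a_e=0$ otherwise. Given the past, the state moves by $e=\pm1$ with a report drawn from the subprobability measure $p(1-a_e)g_e$. It stays put with a report drawn from $\lambda+p\sum_ea_e\tilde g_e$.

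Define a comparison process by replacing this last measure with $\lambda_0+p\sum_ea_eg_e$. The two measures have the same mass, so the state chain has the same law and (3) still holds. The three measures of the comparison process sum to $\nu$ at every state. Its reports are therefore independent with law $\nu$.

The two processes differ only in the stay-put measures. These agree outside $J$, and on $J$ both dominate $\kappa/4$ times Lebesgue measure. Their difference has density at most $64r/\kappa^2+8a(q)|\eta|$ in absolute value. Bounding KL by $\chi^2$, the one-step divergence in either direction is at most $C_\kappa(r^2+a(q)^2\eta^2)$.

By the chain rule and (3), the divergence over $t$ steps is at most $C_\kappa t\,(r^2+\eta^2/(N+1)^2)$. Since $N+1\ge\max\{1,B/|\eta|\}$,
$$\frac{\eta^2}{(N+1)^2}\le\min\Big\{\eta^2,\frac{\eta^4}{B^2}\Big\}\le C_\kappa r^2 .$$
Forgetting the states cannot increase the divergence. ∎

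We say that the arm is *moved up by $r$* if $\zeta=1$, and *moved down by $r$* if $\zeta=-1$.

### B.4 Proofs of Theorems 2 and 3

We use the change-of-measure arguments of Mannor and Tsitsiklis (2004) and Kalyanakrishnan et al. (2012), through the inequality
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\quad\text{for every event }E.\tag{4}$$
The event of stopping with a given output and $T_i\le t$ depends on arm $i$ only through its first $\lfloor t\rfloor$ reports. Lemma 7 thus bounds the left side of (4) for such events.

*Proof of Theorem 2.* Fix an arm $i$ in the sum, and put $r=\Gamma_i$. We first show that moving it by $r$ can change the Pareto set.

If $i\notin D^+$, every $j\succ i$ has $\mu_j-\mu_i\le r$ or $\xi_i-\xi_j\le\psi(r)$. Moving $i$ up makes it Pareto optimal. If $i\in D^+$, some other Pareto arm $j$ is within $r$ of it in mean or within $\psi(r)$ in risk. Move $i$ up if it is at least as good as $j$ in the other coordinate, and down otherwise. One of the two arms then dominates the other.

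Let $E$ be the event of returning the original $D^+$ with $T_i\le t$. After the move, $E$ has probability at most $\delta$. If $\mathbb P[\widetilde n<\infty,T_i\le t]>1/4$ on the original instance, then $\mathbb P[E]\ge1/5$, and (4) yields
$$C_\kappa r^2t\ge\tfrac15\log(1/\delta)-\log2\ge\tfrac1{10}\log(1/\delta).$$
Hence $\mathbb P[\widetilde n<\infty,T_i\le t_i]\le1/4$ for $t_i=\log(1/\delta)/(20C_\kappa\Gamma_i^2)$.

By Markov's inequality, with probability at least $1/2$,
$$\sum_it_i\mathbf 1\{\widetilde n<\infty,T_i\le t_i\}\le\tfrac12\sum_it_i .$$
On that event $\widetilde n\ge\frac12\sum_it_i$. ∎

*Proof of Theorem 3.* Since $\phi(\epsilon)^{-2}=\max\{\epsilon^{-2},\alpha^4B^2\epsilon^{-4}\}$, the upper bound follows from Theorem 1. For the lower bound, put $r=\phi(\epsilon)$. The condition $\epsilon\le c\alpha$ gives $r\le2c/(1+B)$, so Lemma 7 applies to the uniform law on $[0,1]$. Let $\xi_0$ be the risk of that law.

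Let arm 1 be honest, with mean $1/2+\epsilon$ and variance $1/12+\rho\epsilon$. Such a law exists for small $c$, and its risk is $\xi_0$. Given $\omega\in\{0,1\}^{\{2,\dots,K\}}$, let arm $i$ be honest and uniform if $\omega_i=0$, and uniform moved down by $r$ if $\omega_i=1$. No arm has risk below $\xi_0$, so arms of the first kind are Pareto optimal. Arms of the second kind have $\Delta_i\ge\epsilon$, because of arm 1. Each $\omega$ therefore has a unique $\epsilon$-accurate set $S_\omega$, and these sets are distinct.

Suppose that a correct forecaster stops within $n$ rounds with probability at least $1/2$ on all these instances. Put $t=2n/(K-1)$, and draw $\omega$ and $i\in\{2,\dots,K\}$ uniformly. Let $E$ be the event of returning $S_\omega$ with $T_i\le t$. Let $P$ run the forecaster on $\omega$, and let $Q$ run it on $\omega$ with coordinate $i$ flipped.

When $\widetilde n\le n$, at least half of the arms $2,\dots,K$ have $T_i\le t$. Hence $P(E)\ge\frac12(\frac12-\delta)\ge\frac15$. On any fixed instance, the $K-1$ sets obtained by one flip are distinct wrong outputs, so $Q(E)\le\delta/(K-1)$. Lemma 7 and (4) give
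$$Cr^2t\ge\tfrac1{10}\log\frac{K-1}\delta,$$
which is the required bound on $n$.

For the criterion $r_S<\epsilon$, let all arms be honest. Let arms $2,\dots,K$ be uniform, and give arm 1 mean $1/2+9\epsilon$ and risk $\xi_0-\epsilon$. Every $i\ge2$ has gap $\epsilon$ and must be excluded. Now move one such arm up by $\phi(2\epsilon)\le2\epsilon$. It becomes Pareto optimal and differs from arm 1 by at least $\epsilon$ in both coordinates. All dominated arms keep a gap of at least $\epsilon$. Its own gap, as defined by Nonaga et al. (2025, Eq. 1), is then at least $\epsilon$, so it must be included. The last two paragraphs of the proof of Theorem 2 apply, with "excluding $i$" as the event, and give $\widetilde n\ge cK\phi(\epsilon)^{-2}\log(1/\delta)$ with probability at least $1/2$. ∎

### B.5 Proofs of Theorems 4 and 5

Both proofs end with the following observation.

$(\ast)$ Suppose that two instances share an honest arm 1 and require opposite decisions about arm 2. Suppose also that the laws of the first $n$ reports of arm 2 are within total variation distance $1/10$. Then an $(\epsilon,1/10)$-correct forecaster has $\mathbb P[\widetilde n\le n]\le3/10$ on each. Indeed, a wrong decision has probability at most $1/10$. A right decision by round $n$ has probability at most $2/10$, because it is wrong on the other instance.

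We also use the theorem of Komlós, Major and Tusnády (1976). For every bounded nondegenerate law there are constants $C_1,C_2,c_3>0$ such that, for each $n$, its i.i.d. sequence $(Z_j)$ can be coupled with i.i.d. Gaussians $(G_j)$ of the same mean and variance so that, for all $x>0$,
$$\mathbb P\Big[\max_{t\le n}\Big|\sum_{j\le t}(Z_j-G_j)\Big|>C_1\log n+x\Big]\le C_2e^{-c_3x}.$$
Applied directly to two laws, this gives a bound that does not grow as $\epsilon\to0$. We therefore join the two laws by a long chain of small moves and apply it to one move.

*Proof of Theorem 4.* **Step 1: Two regular laws.** Choose $\nu^0,\nu^1$ with equal means and variances and with $R(\nu^0)<R(\nu^1)$. Apply to both the map $X\mapsto2\theta+(1-4\theta)X+\theta V$, where $V$ is independent and has a smooth density supported in $[-1,1]$. Then mix both with the uniform law, with weight $\theta$.

The means and variances remain equal. For small $\theta>0$, continuity preserves the strict inequality. We may thus assume that the laws have densities $f^0,f^1\ge\theta$ on $[0,1]$, and that $f^1-f^0$ is smooth and supported in $[\theta,1-\theta]$. This difference is orthogonal to $1,x,x^2$. Hence $f^1-f^0=\tau'''$ for a smooth $\tau$ supported in $[\theta,1-\theta]$. Let $\mu<1$ be the common mean.

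**Step 2: Reference arms.** For $v\in[0,1]$, put $\tilde\nu^v=(1-s)((1-v)\nu^0+v\nu^1)+s\delta_1$, where $\delta_1$ is the point mass at $1$. Fix $s>0$ small enough that there are $y_0<y_1$ with
$$\max\{R(\nu^0),R(\tilde\nu^0)\}<y_0<y_1<\min\{R(\nu^1),R(\tilde\nu^1)\}.$$
By continuity in $v$, every $y\in[y_0,y_1]$ is the risk of a law with mean $\mu+s(1-\mu)$.

**Step 3: A chain of small moves.** For small $\eta>0$, let
$$\pi=\tfrac14\delta_0+\tfrac34\delta_{2\eta},\qquad\pi'=\tfrac34\delta_\eta+\tfrac14\delta_{3\eta}.$$
These laws have the same mean and variance. Convolution with $4(\pi-\pi')$ is the third backward difference with step $\eta$. Put
$$M=\Big\lceil\frac{16\|\tau\|_\infty}{\theta\eta^3}\Big\rceil,\qquad h=\frac\tau{M\eta^3},\qquad f_k=f^0+4k\,h*(\pi-\pi')\quad(0\le k\le M).$$
As $\eta\to0$, $f_M\to f^1$ uniformly. For small $\eta$, each $f_k$ is therefore a probability density on $[0,1]$ with mean $\mu$ and $f_k\ge\theta/2$, and $R(f_M)>y_1$.

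Clip the values $R(f_k)$ to $[y_0,y_1]$. Some consecutive pair of clipped values increases by at least $(y_1-y_0)/M$. Let $y$ be the midpoint of that pair. Choosing $\eta=C_R\epsilon^{1/3}$ with $C_R$ large enough, we obtain
$$R(f_k)\le y-\epsilon,\qquad R(f_{k+1})\ge y+\epsilon .$$
Let arm 1 be the honest reference arm with risk $y$. For small $\epsilon_R$, its mean is at least $\mu+\epsilon$. Arm 2 must then be included if its density is $f_k$, and excluded if its density is $f_{k+1}$.

**Step 4: Hiding one move.** Write $h=h^+-h^-$. Since $\|h\|_\infty\le\theta/16$, the function $w=f_k-4h^+*\pi'-4h^-*\pi$ is nonnegative. We have
$$f_k=w+4h^+*\pi'+4h^-*\pi,\qquad f_{k+1}=w+4h^+*\pi+4h^-*\pi'.$$
Couple i.i.d. sequences with laws $\pi$ and $\pi'$ by coupling both to one Gaussian sequence. After division by $\eta$, these two laws are fixed. With probability at least $19/20$, their first $n$ partial sums thus differ by at most $C\eta\log(2n)$. Take two independent copies of this coupling.

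Independently, draw i.i.d. labels $0,+,-$ together with base points, according to the subdensities $w,\ 4h^+,\ 4h^-$. At label $0$, let $X$ and $X'$ both equal the base point. At label $+$, add to the base point the next unused terms of the first coupling, with law $\pi'$ for $X$ and $\pi$ for $X'$. At label $-$, use the second coupling with the roles reversed.

Then $X$ is i.i.d. with density $f_k$, and $X'$ is i.i.d. with density $f_{k+1}$. For an absolute constant $C_0$, with probability at least $9/10$,
$$\max_{t\le n}\Big|\sum_{j\le t}\big(X(j)-X'(j)\big)\Big|\le C_0\eta\log(2n).$$
Take $n=\lfloor\frac12\exp(B/(C_0\eta))\rfloor$, so that the right side is at most $B$. If $\epsilon_R$ is small, then $B/\eta$ is large and $n\ge\exp(c_RB\epsilon^{-1/3})$.

An arm with true rewards $X'$ now draws $X(1),\dots,X(n)$ from their conditional law. If the displayed bound holds, it reports these values and is honest afterwards. Otherwise it is honest throughout. This rule satisfies (1), and its first $n$ reports are within total variation distance $1/10$ of those of an honest arm with density $f_k$. Observation $(\ast)$ completes the proof. ∎

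*Proof of Theorem 5.* Let $k\ge2$ be even. Let $\nu_+$ and $\nu_-$ be the laws of $1/4+V/(2k)$, where $V\sim\mathrm{Bin}(k,1/2)$ is conditioned to be even or odd, respectively. This is a standard moment-matching pair. Both laws are symmetric about $1/2$, so $R(\nu_\pm)=\mathbb E_\pm|X-1/2|-1/2$.

The second difference of $j\mapsto|j-k/2|$ equals $2$ at the centre and vanishes elsewhere. Hence
$$|R(\nu_+)-R(\nu_-)|=\frac{2^{-k}}k\Big|\sum_j(-1)^j\binom kj\Big|j-\frac k2\Big|\Big|=\frac{2^{1-k}}k\binom{k-2}{k/2-1}\ge ck^{-3/2}.$$
For small $\epsilon$ we can choose $k\ge c\epsilon^{-2/3}$ so that this difference is at least $2\epsilon$.

Let $-v$ be the midpoint of the two risks, so that $v\in[1/4,1/2]$. Let arm 1 be honest and uniform on $\{v,1\}$. It has risk $-v$ and mean at least $5/8$. The two choices $\nu_\pm$ for arm 2 then require opposite decisions.

Under either law, arm 2 handles its rewards in pairs. It reports $1/2$ first and $X(1)+X(2)-1/2$ second, and then repeats. This rule is causal, its reports lie in $[0,1]$, and its reserve never exceeds $1/4$ in absolute value.

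The two conditional laws of $V$ have generating functions $G\pm H$, where $G=((1+z)/2)^k$ and $H=((1-z)/2)^k$. The generating functions of the pair sums differ by $4GH=4^{1-k}(1-z^2)^k$. Their total variation distance is therefore $2^{1-k}$. The first $n$ reports contain at most $n/2$ pair sums, so $(\ast)$ applies with $n=\lfloor2^k/10\rfloor\ge\exp(c\epsilon^{-2/3})$. ∎
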